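# Local Axioms vs. McCarthy's Schema for Minimal Entailment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Olivetti's sequent calculus MLK for minimal entailment with the calculus that adds instances of McCarthy's circumscription schema to LK. Under the non-uniform exponential time hypothesis, MLK needs exponential-size proofs for sequents with constant-width CNF antecedents that follow in polynomial size from a single instance of the schema. The bound holds even if classical reasoning is free. It extends to every calculus that combines preferentially sound rules with axioms that only compare nearby assignments. Behind it is an unconditional result: for explicit sequents with short proofs from the schema, the circuit size of the minimality axioms that MLK needs equals the circuit complexity of 3-SAT on $n$ variables, up to a factor $2^{o(n)}$. A superpolynomial separation already follows if 3-SAT has no subexponential-size formulae, and it holds unconditionally when the minimality axioms have constant depth.

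## 1 Introduction

A formula is minimally entailed by a theory if it holds in all subset-minimal models of the theory. This relation is the propositional core of circumscription, and there are two standard ways to reason about it. The first is the *circumscription schema* of McCarthy (1980), which says that no definable submodel of the current model is a proper one. The second is to start from very simple facts about minimality and combine them by the *preferential rules* of Kraus, Lehmann and Magidor (1990). The sequent calculus MLK of Olivetti (1992) is of the second kind. Its only non-classical axiom concerns the deletion of a single atom, and yet it is complete.

Beyersdorff and Chew (2014a; 2014b) showed that MLK p-simulates Olivetti's tableau, the tableau of Niemelä (1996) and the calculus CIRC of Bonatti and Olivetti (2002), and that it is stronger than each of them. They left the complexity of MLK itself open, and asked whether its proof lengths are tied to those of Gentzen's LK. Such a tie exists for credulous default and autoepistemic reasoning, where the non-monotonic part of a proof can be kept polynomial (Beyersdorff et al. 2011; Beyersdorff 2013).

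Our main result is that, under a standard hypothesis, MLK is exponentially inefficient on consequences of the very axiom that defines circumscription. Write SLK for LK with instances of McCarthy's schema. We construct sequents $S_n$ that have polynomial-size SLK-proofs using one instance. We then prove unconditionally that **the minimality axioms in any MLK-proof of $S_n$ have circuit size at least that of 3-SAT on $n$ variables, up to a factor $2^{o(n)}$**, and that this is tight (Theorem 11). Under the non-uniform exponential time hypothesis (ETH) the lower bound is exponential, and the antecedents can then be taken to be CNFs of constant width (Theorem 13).

The bound ignores the classical parts of the proof. So, under ETH, MLK differs from the credulous calculi above: its non-monotonic part alone is exponential. Nor is the bound specific to Olivetti's rules. It holds for all rules that are sound in preferential models, together with all axioms justified by deleting $o(n)$ atoms.

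The usual methods do not apply to these sequents. For quantified Frege systems, lower bounds come from hard classical tautologies or from hard witnessing functions (Beyersdorff et al. 2020). Here the classical reasoning is easy. So is witnessing: in Theorem 13, each bit of a smaller model depends on a constant number of bits of the given one. The size-cost-capacity method (Beyersdorff, Blinkhorn and Hinde 2019) can handle easy witnesses, but it needs proof lines of limited expressive power. Results on the size of representations of circumscription (Cadoli et al. 1997) concern the set of all minimal models, which a proof of one consequence need not describe.

We exploit instead that preferential proofs have no memory. A proof yields a formula that leads from every countermodel down to a smaller model in small steps, and this formula sees only the current assignment. Our countermodels store a solution $s$ of a 3-CNF in secret-shared form. The smaller models spell out $s$ by which shares they retain. Deleting a share destroys about $\log n$ bits, while the choice of the share records only about $\log\log n$ bits. After $n/\log n$ deletions the solution is essentially lost, but the formula must still know that it may continue. It therefore has to recognise satisfiable 3-CNFs almost unaided.

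We also obtain two superpolynomial separations. MLK does not simulate SLK unless 3-SAT has formulae of size $2^{O(n^\varepsilon)}$ for every $\varepsilon>0$ (Theorem 14). If the minimality axioms have constant depth, no hypothesis is needed (Theorem 15). Our lower bounds for unrestricted MLK are conditional. For the measure we use this is unavoidable, as it is polynomially bounded if $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Lemma 3).

Section 2 fixes notation and Section 3 presents the calculi. Section 4 constructs the sequents and extracts circuits from their proofs. Section 5 derives the separations, and Section 6 discusses what remains open.

## 2 Preliminaries

Formulae are built from atoms with $\bot,\top,\neg,\vee,\wedge,\rightarrow$, and $\leftrightarrow$ and $\oplus$ are abbreviations. The size of a formula or proof is its number of symbols. For depth, nested conjunctions count as one gate, and likewise nested disjunctions. Logarithms are binary and $[n]=\{1,\dots,n\}$.

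**Minimal Entailment.** We always work over a finite set of atoms and identify an assignment with the set of atoms it makes true. The sequent $\Gamma\vdash_M\Delta$ is *true* if every $\subseteq$-minimal model of $\Gamma$ satisfies $\bigvee\Delta$. We write $\Gamma$ also for $\bigwedge\Gamma$.

**Proof Complexity.** A proof system *simulates* another if proofs in the second can be converted into at most polynomially larger proofs in the first. It *p-simulates* it if the conversion takes polynomial time (Cook and Reckhow 1979). LK is the classical propositional sequent calculus with cut.

**Circuit Complexity.** A 3-CNF in $n$ variables is given by $m=O(n^3)$ bits, one for each clause of one to three literals. Let $C(n)$ be the least size of a Boolean circuit deciding whether such a 3-CNF is satisfiable. By *ETH* we mean the non-uniform version of the exponential time hypothesis (cf. Impagliazzo, Paturi and Zane 2001): there is a $\delta>0$ with $C(n)\ge 2^{\delta n}$ for infinitely many $n$.

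## 3 Olivetti's sequent calculus and McCarthy's schema

The calculus MLK contains LK for classical sequents $\Gamma\vdash\Delta$. It has the *minimality axiom*
$$\Gamma\vdash_M\neg p,\qquad\text{where } p \text{ has no positive occurrence in }\Gamma,$$
and the following rules, in which $A$ and $B$ are single formulae.

| Rule | Premises | Conclusion |
|---|---|---|
| $(\vdash\vdash_M)$ | $\Gamma\vdash\Delta$ | $\Gamma\vdash_M\Delta$ |
| (M-cut) | $\Gamma\vdash_M\Sigma,A$ and $A,\Gamma\vdash_M\Lambda$ | $\Gamma\vdash_M\Sigma,\Lambda$ |
| $(\bullet\vdash_M)$ | $\Gamma\vdash_M A$ and $\Gamma\vdash_M\Delta$ | $\Gamma,A\vdash_M\Delta$ |
| $(\vdash_M\wedge)$ | $\Gamma\vdash_M\Sigma,A$ and $\Gamma\vdash_M\Sigma,B$ | $\Gamma\vdash_M\Sigma,A\wedge B$ |
| $(\vdash_M\vee)$ | $\Gamma\vdash_M\Sigma,A$ or $\Gamma\vdash_M\Sigma,B$ | $\Gamma\vdash_M\Sigma,A\vee B$ |
| $(\vee\vdash_M)$ | $A,\Gamma\vdash_M\Sigma$ and $B,\Gamma\vdash_M\Sigma$ | $A\vee B,\Gamma\vdash_M\Sigma$ |
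| $(\vdash_M\neg)$ | $A,\Gamma\vdash_M\Sigma$ | $\Gamma\vdash_M\Sigma,\neg A$ |
| $(\vdash_M\rightarrow)$ | $A,\Gamma\vdash_M\Sigma,B$ | $\Gamma\vdash_M\Sigma,A\rightarrow B$ |

Beyersdorff and Chew display $(\bullet\vdash_M)$ with a set in place of $A$. We take the single-formula form, which is the one they use and which soundness requires.

We turn to McCarthy's schema. Let $\psi$ assign a formula $\psi_p$ to each atom $p$ of a sequent $\Gamma\vdash_M\Delta$, and let $\Gamma[\psi]$ be the result of the simultaneous substitution. The corresponding *instance* is
$$\mathrm{Circ}(\Gamma,\psi)\;=\;\Big(\Gamma[\psi]\wedge\bigwedge_p(\psi_p\rightarrow p)\Big)\rightarrow\bigwedge_p(p\rightarrow\psi_p).$$
An *SLK-proof* of $\Gamma\vdash_M\Delta$ is an LK-proof of
$$\Gamma,\ \mathrm{Circ}(\Gamma,\psi^1),\dots,\mathrm{Circ}(\Gamma,\psi^h)\vdash\Delta$$
for some substitutions $\psi^1,\dots,\psi^h$. SLK is sound because minimal models satisfy all instances. It is complete because we may use one constant substitution for each model of $\Gamma$.

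Our main lower bounds apply to a much larger class of proofs than those of MLK.

**Definition 1.** Let $\prec$ be a strict partial order on assignments. A sequent $\Sigma\vdash_M\Lambda$ *holds in* $\prec$ if every $\prec$-minimal model of $\Sigma$ satisfies $\bigvee\Lambda$. An inference is *preferential* if its conclusion holds in every such order in which its premises hold.

The *exception formula* of $\Sigma\vdash_M\Lambda$ is $\bigwedge\Sigma\wedge\neg\bigvee\Lambda$. The sequent is *$\rho$-local* if every model $z$ of its exception formula has a proper subset $y$ with $y\models\Sigma$ and $|z\setminus y|\le\rho$.

A *$\rho$-local proof* derives a sequent from $\rho$-local sequents, called its *axioms*, by preferential inferences. Its *cost* is the number of distinct subformulae of the exception formulae of its axioms.

Thus cost is the size of the axioms when they are written as a circuit. Nothing else is charged. In particular, a classically true sequent holds in every order, so it is obtained for free by a preferential inference without premises.

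**Lemma 2.** *The $\vdash_M$-sequents of an MLK-proof of size $S$ form a 1-local proof of cost $O(S)$, whose axioms are the minimality axioms used.*

*Proof.* If $p$ has no positive occurrence in $\Gamma$, then deleting $p$ from a model of $\Gamma$ leaves a model. So the minimality axioms are 1-local. Conclusions of $(\vdash\vdash_M)$ are classically true, and $(\vdash_M\wedge)$ and $(\vdash_M\vee)$ are clearly preferential.

A $\prec$-minimal model of a formula remains $\prec$-minimal for every stronger formula that it satisfies. This shows that (M-cut), $(\vee\vdash_M)$, $(\vdash_M\neg)$ and $(\vdash_M\rightarrow)$ are preferential.

For $(\bullet\vdash_M)$, let $z$ be a $\prec$-minimal model of $\Gamma\wedge A$. If it were not $\prec$-minimal for $\Gamma$, then by finiteness there would be a $\prec$-minimal model $y\prec z$ of $\Gamma$. By the first premise $y\models A$, contradicting the choice of $z$. So the second premise applies to $z$. ∎

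We accordingly speak of the cost of an MLK-proof. The next lemma gives a general upper bound on it. The *upward closure* of $\Gamma$ is the set of assignments that contain a model of $\Gamma$.

**Lemma 3.** *Let $\Gamma\vdash_M\Delta$ be a true sequent with $N$ atoms, where $\Gamma$ is a single formula. If the upward closure of $\Gamma$ has a circuit of size $S$, then the sequent has an MLK-proof of cost $O(SN)$. In particular, if $\mathrm{NP}\subseteq\mathrm{P/poly}$, all such sequents have MLK-proofs of polynomial cost.*

*Proof.* Unfold the circuit into a formula $U$, and let $U_p$ be $U$ with $\bot$ substituted for $p$. We use the $N$ axioms $U_p\vdash_M\neg p$, which have total cost $O(SN)$.

As $U$ is upward closed, $U_p\vdash U$ is true. The rules $(\vdash\vdash_M)$ and $(\bullet\vdash_M)$ give $U_p,U\vdash_M\neg p$. By $(\vdash_M\rightarrow)$ and $(\vdash_M\wedge)$ we obtain $U\vdash_M\mu$, where $\mu=\bigwedge_p(U_p\rightarrow\neg p)$.

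The models of $U\wedge\mu$ are the minimal models of $U$, which are the minimal models of $\Gamma$. Hence $U,\mu\vdash\Gamma$ and $U,\mu\vdash\Delta$ are true, and (M-cut) gives $U\vdash_M\Gamma$ and $U\vdash_M\Delta$. Now $(\bullet\vdash_M)$ yields $U,\Gamma\vdash_M\Delta$. A final (M-cut) with the classically true sequent $\Gamma\vdash_M U$ removes $U$.

For the last claim, note that membership in the upward closure is an NP property. ∎

## 4 Extracting circuits from local proofs

Our aim is to attach to every formula $\varphi(u,s)$ a sequent that is easy for SLK, but whose local proofs yield circuits for $\exists s\,\varphi(u,s)$. We first describe what a local proof provides. The formula $D$ below is the falsifying condition of a quasi-conjunction in the sense of Adams (1975). The argument is a variant of the model constructions for preferential entailment of Lehmann and Magidor (1992).

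**Lemma 4.** *Let $\pi$ be a $\rho$-local proof of $\Gamma\vdash_M\Delta$. There is a disjunction $D$ of exception formulae of axioms of $\pi$ with the following properties.*

1. *Every model of $D$ contains a model of $\Gamma$.*
2. *For every model $z_0$ of $\Gamma\wedge\neg\bigvee\Delta$ there is a chain $z_0\supsetneq z_1\supsetneq\dots\supsetneq z_h$ with $h\ge1$ and $z_h\models\Gamma$, such that $z_i\models D$ and $|z_i\setminus z_{i+1}|\le\rho$ for all $i<h$.*

*Proof.* We work over all atoms of $\pi$. Let $U$ be the upward closure of $\Gamma$. Call an axiom $\Sigma\vdash_M\Lambda$ *useful* if all models of $\Sigma$ lie in $U$. Let $D$ be the disjunction of the exception formulae of the useful axioms. Then item 1 holds.

Write $z\rightsquigarrow y$ if $y\subsetneq z$ and $|z\setminus y|\le\rho$, and there is a useful axiom $\Sigma\vdash_M\Lambda$ such that $z$ satisfies its exception formula and $y\models\Sigma$. In this case both $y$ and $z$ lie in $U$. Define $y\prec z$ if one of the following holds:

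- $y,z\in U$, and a non-empty sequence of $\rightsquigarrow$-steps leads from $z$ to $y$;
- $y\notin U$ and $z\in U$;
- $y,z\notin U$ and $y\subsetneq z$.

This places one strict partial order on top of another, so it is a strict partial order.

We claim that every axiom $\Sigma\vdash_M\Lambda$ of $\pi$ holds in $\prec$. Let $z$ satisfy its exception formula. We must find a model $y\prec z$ of $\Sigma$.

- If the axiom is useful, locality gives a model $y$ of $\Sigma$ with $z\rightsquigarrow y$.
- If it is not useful and $z\in U$, take any model $y\notin U$ of $\Sigma$.
- If $z\notin U$, locality gives a model $y\subsetneq z$ of $\Sigma$. Since $U$ is upward closed, $y\notin U$.

All inferences of $\pi$ are preferential, so $\Gamma\vdash_M\Delta$ holds in $\prec$. Hence for $z_0$ as in item 2 there is a model $y\prec z_0$ of $\Gamma$. Both assignments lie in $U$, so they are joined by $\rightsquigarrow$-steps. These steps form the required chain. ∎

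The formula $D$ has a circuit of size linear in the cost of $\pi$. If $\pi$ is an MLK-proof, then the formula $D$ itself has size linear in the size of $\pi$.

To hide information we use the coset coding of Ozarow and Wyner (1984), a multi-secret relative of the scheme of Shamir (1979). Fix integers $b,r\ge 1$ and put
$$q=2^b,\qquad \ell=rb,\qquad w=2\ell.$$
Choosing a basis of $\mathbb F_q$ over $\mathbb F_2$, we identify $\mathbb F_q^r$ with $\{0,1\}^\ell$.

**Definition 5.** A matrix $H\in\mathbb F_q^{r\times w}$ of rank $r$ is a *$(t,\lambda)$-matrix* if every set of $t$ columns has rank at least $r-\lambda$. For $s\in\{0,1\}^\ell$ let $X_s=\{x\in\mathbb F_q^w\mid Hx=s\}$.

If $q\ge w$, an $r\times w$ Vandermonde matrix with distinct nodes is an $(r,0)$-matrix.

**Lemma 6.** *Let $H$ be a $(t,\lambda)$-matrix, let $T$ be a set of at least $t$ coordinates, and let $E$ be an event depending only on the coordinates outside $T$. Then for every $s$,*
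$$\Pr_{x\in X_s}[E]\le q^{\lambda}\Pr_{x\in\mathbb F_q^w}[E].$$

*Proof.* We have $|X_s|=q^{w-r}$. The columns in $T$ have rank at least $r-\lambda$, so a fixed choice of the coordinates outside $T$ has at most $q^{|T|-r+\lambda}$ extensions in $X_s$. Its probability is thus at most $q^\lambda q^{-(w-|T|)}$. Sum over the choices in $E$. ∎

We can now define the sequents. We index the $w$ columns of $H$ by the pairs $c=(j,i)\in[\ell]\times\{0,1\}$, which we call *cells*, and write $H_c$ for the column of $c$.

**Definition 7.** Let $\varphi(u_1,\dots,u_m,s_1,\dots,s_\ell)$ be a formula. We use the atoms $g$, the atoms $u_i,v_i$ for $i\in[m]$, and the atoms $p_{c,a}$ for cells $c$ and $a\in\mathbb F_q$. Put $o_c=\bigvee_a p_{c,a}$, and call $c$ *empty* if $o_c$ is false. For $j\in[\ell]$ let
$$\sigma_j=\bigoplus_c\ \bigvee\{p_{c,a}\mid\text{the $j$-th bit of } aH_c\text{ is }1\}.$$
Let $\Gamma(\varphi,H)$ be the conjunction of

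$$\bigwedge_{i\in[m]}(u_i\vee v_i),\tag{1}$$

$$g\rightarrow\Big(\bigwedge_c o_c\ \wedge\ \varphi(u,\sigma_1,\dots,\sigma_\ell)\Big),\tag{2}$$

$$\neg g\rightarrow\Big(\bigwedge_{j\in[\ell]}\big(o_{(j,1)}\leftrightarrow\neg o_{(j,0)}\big)\ \wedge\ \varphi(u,o_{(1,1)},\dots,o_{(\ell,1)})\Big).\tag{3}$$

The sequent $S(\varphi,H)$ is $\Gamma(\varphi,H)\vdash_M\neg g$.

If each cell $c$ holds exactly one atom $p_{c,x_c}$, then $\sigma_j$ is the $j$-th bit of $Hx$. So a model with $g$ stores a solution of $\varphi$ in the *contents* of the cells. A model without $g$ stores it in the *pattern* of empty cells.

Written with balanced parities, $\sigma_j$ has size $O(w^2q)$. Hence $\Gamma(\varphi,H)$ has size polynomial in $|\varphi|$, $m$, $w$ and $q$. The arguments below allow any equivalent formula in place of $\sigma_j$.

**Lemma 8.** *Let $\Gamma=\Gamma(\varphi,H)$. The sequent $S(\varphi,H)$ has an SLK-proof with one instance, of size polynomial in $|\Gamma|$ and of depth linear in the depth of $\Gamma$.*

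*Proof.* Let $\psi$ fix all $u_i$ and $v_i$, and map
$$g\mapsto\bot,\qquad p_{(j,1),a}\mapsto p_{(j,1),a}\wedge\sigma_j,\qquad p_{(j,0),a}\mapsto p_{(j,0),a}\wedge\neg\sigma_j.$$
We argue in LK from $\Gamma$ and $g$. By (2) we have $\varphi(u,\sigma)$ and all $o_c$. Distributivity then gives
$$o_{(j,1)}[\psi]\leftrightarrow\sigma_j\qquad\text{and}\qquad o_{(j,0)}[\psi]\leftrightarrow\neg\sigma_j.$$
These equivalences imply $o_{(j,1)}[\psi]\leftrightarrow\neg o_{(j,0)}[\psi]$. Replacing equivalent formulae in $\varphi(u,\sigma)$, by induction on the subformulae of $\varphi$, gives $\varphi(u,o_{(1,1)}[\psi],\dots,o_{(\ell,1)}[\psi])$. So (3) holds after the substitution. Formula (1) is unchanged by $\psi$, and (2) acquires the premise $\bot$. We have derived $\Gamma[\psi]$.

Each implication $\psi_p\rightarrow p$ is trivial, so $\mathrm{Circ}(\Gamma,\psi)$ yields $g\rightarrow\bot$. Hence $\Gamma,\mathrm{Circ}(\Gamma,\psi)\vdash\neg g$. There are polynomially many steps. Each involves only bounded combinations of subformulae of the end-sequent. ∎

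For $\alpha\in\{0,1\}^m$, $\beta\in\{0,1\}$, a set $T$ of cells and $x\in\mathbb F_q^w$, define the assignment
$$z(\alpha,\beta,T,x)=\{u_i\mid\alpha_i=1\}\cup\{v_i\mid\alpha_i=0\}\cup\{g\mid\beta=1\}\cup\{p_{c,x_c}\mid c\notin T\}.$$
Any further atoms occurring in a proof are false in it. Call $\alpha$ *positive* if $\varphi(\alpha,s)$ holds for some $s$. The next lemma is the centre of the argument.

**Lemma 9.** *Let $H$ be a $(t,\lambda)$-matrix with $t\geq1$ and $t+\rho\le\ell$. Let $D$ be obtained by Lemma 4 from a $\rho$-local proof of $S(\varphi,H)$. Let $\mathcal T$ be the family of sets $T$ of cells with $t\le|T|<t+\rho$.*

1. *If $\alpha$ is not positive, then $z(\alpha,\beta,T,x)\not\models D$ for all $\beta$, all sets $T$ and all $x$.*
2. *If $\alpha$ is positive, then*
$$\sum_{\beta\in\{0,1\}}\ \sum_{T\in\mathcal T}\ \Pr_{x\in\mathbb F_q^w}\big[z(\alpha,\beta,T,x)\models D\big]\ \ge\ q^{-\lambda}.$$

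*Proof.* Write $\Gamma=\Gamma(\varphi,H)$. The assignment $z(\alpha,\beta,T,x)$ contains exactly one of $u_i,v_i$ for each $i$. By (1), every model of $\Gamma$ contained in it agrees with it on these atoms.

For item 1, suppose that $z(\alpha,\beta,T,x)\models D$. By Lemma 4 it contains a model of $\Gamma$. In this model $u$ has the value $\alpha$, and (2) or (3) provides an $s$ with $\varphi(\alpha,s)$. So $\alpha$ is positive.

For item 2, fix $s$ with $\varphi(\alpha,s)$ and let $x\in X_s$. Then $z_0=z(\alpha,1,\emptyset,x)$ is a model of $\Gamma\wedge g$. Take the chain $z_0\supsetneq\dots\supsetneq z_h$ from Lemma 4. The model $z_h$ agrees with $z_0$ on all $u_i$ and $v_i$. Hence every member of the chain has the form $z(\alpha,\beta,T,x)$.

If $z_h$ contained $g$, then by (2) it would have no empty cell and would equal $z_0$. So $g\notin z_h$, and by (3) exactly $\ell$ cells are empty in $z_h$.

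Along the chain, the number of empty cells therefore rises from $0$ to $\ell$ in steps of at most $\rho$. The first member with at least $t$ empty cells has fewer than $t+\rho\le\ell$ of them. It is not the last member, so it satisfies $D$.

We have shown that for every $x\in X_s$ there are $\beta$ and $T\in\mathcal T$ with $z(\alpha,\beta,T,x)\models D$. Thus
$$\sum_{\beta}\sum_{T\in\mathcal T}\Pr_{x\in X_s}\big[z(\alpha,\beta,T,x)\models D\big]\ge1.$$
For fixed $\beta$ and $T$, the event depends only on the coordinates of $x$ outside $T$. Apply Lemma 6 to each term. ∎

The distribution in item 2 does not involve the solution $s$, so we can sample from it without knowing one.

**Theorem 10.** *In the situation of Lemma 9, the function $\exists s\,\varphi(u,s)$ is a disjunction of at most $\lceil 2(m+1)|\mathcal T|q^\lambda\rceil$ copies of $D$, with constants and literals over $u$ substituted for the atoms.*

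*Proof.* Choose $\beta$, $T\in\mathcal T$ and $x\in\mathbb F_q^w$ uniformly at random, and consider $D(z(u,\beta,T,x))$ as a formula in $u$. It never accepts an input that is not positive. It accepts each positive input with probability at least $\eta=1/(2|\mathcal T|q^\lambda)$.

Take the disjunction of $\lceil(m+1)/\eta\rceil$ independent samples. It misses a given positive input with probability at most $e^{-(m+1)}$. There are at most $2^m$ such inputs, so some choice of samples misses none. ∎

We will bound the number of erasure patterns by the standard estimate
$$|\mathcal T|\le(ew/t')^{t'}\qquad\text{whenever } t+\rho-1\le t'\le w.\tag{4}$$

## 5 Separating MLK and SLK

We first apply Theorem 10 to 3-SAT. Let
$$\varphi_n(u,s)=\bigwedge_K\big(u_K\rightarrow K(s)\big),$$
where $K$ ranges over the clauses of one to three literals in $s_1,\dots,s_n$. If $\ell>n$, the remaining $s_j$ are dummy variables. The circuit complexity of $\exists s\,\varphi_n$ is $C(n)$.

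For $n\ge8$ put $b=\lceil\log n\rceil+2$ and $r=\lceil n/b\rceil$. Then $n\le\ell\le2n$ and $w\le4n\le q$. Let $H_n$ be a Vandermonde matrix and put $S_n=S(\varphi_n,H_n)$. This sequent can be constructed in time polynomial in $n$.

**Theorem 11.** *The sequents $S_n$ have the following properties.*

1. *They have polynomial-size SLK-proofs with one instance.*
2. *Every MLK-proof of $S_n$ has cost, and hence size, at least $C(n)\cdot2^{-O(n\log\log n/\log n)}$.*
3. *If $\rho=o(n)$, every $\rho$-local proof of $S_n$ has cost at least $C(n)\cdot2^{-o(n)}$.*
4. *$S_n$ has an MLK-proof of cost at most $C(n)\cdot n^{O(1)}$.*

*Proof.* Item 1 is Lemma 8.

For items 2 and 3, apply Theorem 10 with $t=r$ and $\lambda=0$. The condition $t+\rho\le\ell$ holds for large $n$. A proof of cost $S$ gives
$$C(n)\le O(n^3\,|\mathcal T|\,S).$$
For $\rho=1$, estimate (4) gives $|\mathcal T|\le(2eb)^r=2^{O(n\log\log n/\log n)}$. For $\rho=o(n)$ we have $r+\rho=o(w)$, and (4) gives $|\mathcal T|=2^{o(n)}$.

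For item 4 we use Lemma 3, so we need a circuit for the upward closure of $\Gamma=\Gamma(\varphi_n,H_n)$. By the proof of Lemma 8, every model of $\Gamma$ contains one without $g$. Also, $\varphi_n$ only becomes easier to satisfy when an atom $u_K$ is made false. It follows that $z$ contains a model of $\Gamma$ if and only if it satisfies (1) and all $o_{(j,0)}\vee o_{(j,1)}$, and the 3-CNF with the following clauses is satisfiable:

- the clauses $K$ with $v_K\notin z$;
- the unit clauses $s_j$, $j\le n$, for which $(j,0)$ is empty;
- the unit clauses $\neg s_j$, $j\le n$, for which $(j,1)$ is empty.

This test has a circuit of size $C(n)+n^{O(1)}$. ∎

Thus ETH is *equivalent* to the statement that, for some $\delta>0$ and infinitely many $n$, all MLK-proofs of $S_n$ have cost at least $2^{\delta n}$.

Next we make the antecedents clausal. Introducing auxiliary atoms for subformulae would not do, since these atoms could reveal $s$. We use a sparse matrix over a fixed field instead.

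**Lemma 12.** *For every $\varepsilon>0$, all sufficiently large $b$ and all $r\ge1$, there is a $(3r,\varepsilon r)$-matrix in $\mathbb F_q^{r\times w}$ with at most $2b^2+1$ non-zero entries in each row.*

*Proof.* Number the columns $1,\dots,w$, let $\mathbf e_c$ be the unit vectors, and put $d=2b^2$. Choose row $i$ as
$$\mathbf e_i+\sum_{h=1}^d a_h\mathbf e_{c_h},$$
with all $c_h\in\{r+1,\dots,w\}$ and $a_h\in\mathbb F_q$ uniform and independent. The first $r$ columns form an identity matrix, so the rank is $r$.

Fix a set $T$ of $3r$ columns. Restrict all rows to $T'=T\setminus[r]$, which has at least $2r$ elements, and reveal the rows one by one. The span $V$ of the earlier rows has dimension less than $r$. Hence $\mathbf e_c\notin V$ for at least $r$ columns $c\in T'$.

The probability that no $c_h$ of the next row is such a column is at most $(1-1/(2b))^d\le e^{-b}\le1/q$. If some $c_h$ is such a column then, given all other choices, at most one value of $a_h$ puts the row into $V$. So the row lies in $V$ with conditional probability at most $2/q$.

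Consequently $T$ has rank less than $r-\varepsilon r$ with probability at most $2^r(2/q)^{\varepsilon r}$. There are $\binom{w}{3r}\le(2b)^{3r}$ sets $T$. The total failure probability is at most
$$\big(2\,(2b)^3\,(2/q)^\varepsilon\big)^r,$$
which is less than $1$ for large $b$. ∎

**Theorem 13.** *Assume ETH. There are $\delta'>0$ and CNFs $\Gamma_n$ of constant width with $O(n^3)$ clauses such that the following hold.*

1. *$\Gamma_n\vdash_M\neg g$ has a polynomial-size SLK-proof with one instance, in which every substituted formula has constant size.*
2. *For every function $\rho=o(n)$ there are infinitely many $n$ for which all $\rho$-local proofs of this sequent have cost at least $2^{\delta'n}$. In particular, MLK needs exponential-size proofs.*

*Proof.* Let $\delta$ be given by ETH and put $\varepsilon=\delta/4$. Fix $b\ge4$ large enough for Lemma 12 and for $4\log(2b)\le\varepsilon b$. Let $r=\lceil n/b\rceil$ and take $H$ from Lemma 12.

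Now $q$ is constant. After omitting empty disjunctions, each $\sigma_j$ involves at most $2b^2+1$ cells and so has constant size. Distribute the premises $g$ and $\neg g$ over the conjunctions in (2) and (3). This turns $\Gamma(\varphi_n,H)$ into a conjunction of $O(n^3)$ formulae of constant size. Let $\Gamma_n$ consist of their CNFs over the same atoms.

LK proves the equivalence of $\Gamma_n$ and $\Gamma(\varphi_n,H)$ in polynomial size, and this proof survives the substitution $\psi$. So item 1 follows from Lemma 8.

Lemma 9 and Theorem 10 depend only on the models of the antecedent, so they apply to $\Gamma_n$, with $t=3r$ and $\lambda=\varepsilon r$. For large $n$ we have $\rho\le r$, hence $t+\rho\le4r\le\ell$. By (4),
$$|\mathcal T|\le(2b)^{4r}\le2^{\varepsilon\ell},$$
and $q^\lambda=2^{\varepsilon\ell}$. As $\ell\le n+b$, a proof of cost $S$ gives $C(n)\le O(n^3\,2^{\delta n/2}\,S)$. Item 2 follows with $\delta'=\delta/3$. ∎

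A much weaker hypothesis suffices for a superpolynomial separation. A short proof of $S(\varphi,H)$ lets us replace $\varphi$ by a formula with far fewer existential variables, and this step can be repeated. Hashing and iterating in this way follows the exponential amplification lemma of Paturi and Pudlák (2010).

**Theorem 14.** *Suppose that MLK simulates the SLK-proofs with one instance. Then for every $\varepsilon>0$, 3-SAT on $n$ variables has formulae of size $2^{O(n^\varepsilon)}$.*

*Proof.* Fix $0<\varepsilon<1$, let $n$ be large, and put $b=\lceil n^\varepsilon\rceil$ and $q=2^b$. Call $\varphi(u,s)$ a *verifier* if $\exists s\,\varphi(u,s)$ holds exactly for the satisfiable 3-CNFs $u$ in $n$ variables. The formula $\varphi_n$ is a verifier with $n$ witness variables.

*Claim.* Given a verifier of size $q^{O(1)}$ with $\ell_0$ witness variables, where $b<\ell_0\le n$, there is a verifier of size $q^{O(1)}$ with at most $\ell_0/n^{\varepsilon/2}$ witness variables.

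To prove the claim, put $r=\lceil\ell_0/b\rceil$ and pad the witness to $\ell=rb$ variables. Then $w\le4n\le q$, so we may take $H$ to be a Vandermonde matrix. By Lemma 8 and the assumed simulation, $S(\varphi,H)$ has an MLK-proof of size $q^{O(1)}$. Hence the formula $D$ of Lemma 9, with $t=r$, $\rho=1$ and $\lambda=0$, has size $q^{O(1)}$.

Let a bit string $\omega$ encode a bit $\beta$, a vector $x\in\mathbb F_q^w$, and $r$ indices of $\lceil\log w\rceil$ bits each. Let $T$ be the set of cells named by these indices, ignoring indices out of range. Put
$$D'(u,\omega)=D(z(u,\beta,T,x)).$$
Each bit of $z(u,\beta,T,x)$ has a formula of size $n^{O(1)}$ in $u$ and $\omega$, so $D'$ has size $q^{O(1)}$. By Lemma 9, $D'(\alpha,\cdot)$ is identically false if $\alpha$ is unsatisfiable. If $\alpha$ is satisfiable, it accepts at least a fraction $\eta=2^{-1-r\lceil\log w\rceil}$ of all $\omega$, because each pair $(\beta,T)$ with $|T|=r$ arises with probability at least $\eta$.

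Put $\ell'=r\lceil\log w\rceil+2$. Let $A$ be a uniformly random affine map over $\mathbb F_2$ from $\{0,1\}^{\ell'}$ to the strings $\omega$. Its values are uniform and pairwise independent. For satisfiable $\alpha$, the expected number of $s'$ with $D'(\alpha,A(s'))=1$ is at least $\eta2^{\ell'}=2$. By Chebyshev's inequality, there is no such $s'$ with probability at most $1/2$.

A union bound over the at most $2^m$ satisfiable inputs now gives maps $A_1,\dots,A_{m+1}$ such that
$$\varphi'(u,s')=\bigvee_{i=1}^{m+1}D'(u,A_i(s'))$$
is a verifier. Parities have formulae of quadratic size, so $\varphi'$ has size $q^{O(1)}$. Finally $r\le2\ell_0/b$, and so $\ell'=O(\ell_0\log n/n^\varepsilon)\le\ell_0/n^{\varepsilon/2}$. This proves the claim.

After at most $\lceil2/\varepsilon\rceil$ applications, we reach a verifier with at most $b$ witness variables. The number of applications is constant, so its size is still $q^{O(1)}$. The disjunction over all its witnesses has size $q^{O(1)}=2^{O(n^\varepsilon)}$. ∎

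Our last separation is unconditional. It uses the theorem of Rossman (2008): for fixed $k$ and $d$, depth-$d$ circuits of unbounded fan-in that decide whether an $N$-vertex graph has a $k$-clique have size $\omega(N^{k/4})$.

**Theorem 15.** *There are absolute constants $c_0,d_0$ and sequents $Q_{k,N}$, for $N$ a large power of two, such that the following hold for all fixed $k\geq 3$ and $d$ and all sufficiently large $N$.*

1. *$Q_{k,N}$ has an SLK-proof with one instance, of size at most $N^{c_0}$ and depth at most $d_0$.*
2. *Every MLK-proof of $Q_{k,N}$ whose minimality axioms have depth at most $d$ has size at least $N^{k/4-3}$.*

*Hence for no $d$ does MLK with minimality axioms of depth $d$ simulate SLK of depth $d_0$.*

*Proof.* Put $b=\log N$ and $r=k$. Then $q=N$ and $w=2k\log N\le q$, and we let $H$ be a Vandermonde matrix. Let $u$ describe a graph on the vertex set $\{0,1\}^b$, and read the witness as $k$ vertices $s^1,\dots,s^k$. Put
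$$\varphi(u,s)=\bigwedge_{i<j}\ \bigvee_{a\ne a'}\big(s^i=a\ \wedge\ s^j=a'\ \wedge\ u_{\{a,a'\}}\big)$$
and $Q_{k,N}=S(\varphi,H)$.

We write the parity of $w$ terms in $\sigma_j$ as a parity of about $\sqrt w$ parities of about $\sqrt w$ terms, each in disjunctive normal form. Then $\sigma_j$ has constant depth and size $2^{O(\sqrt w)}N=N^{1+o(1)}$. So the antecedent has size $N^{3+o(1)}$ and a depth independent of $k$. Item 1 follows from Lemma 8.

Consider a proof of size $S$ as in item 2. Its formula $D$ has size $O(S)$ and depth $d+O(1)$. We have $m\le N^2$ and $|\mathcal T|=\binom wk=N^{o(1)}$. Theorem 10 gives a circuit for $k$-clique of depth $d+O(1)$ and size $N^{2+o(1)}S$. Item 2 follows from Rossman's theorem.

Since $k$ is arbitrary while $c_0$ is fixed, no polynomial bounds a simulation. ∎

## 6 Conclusion

Beyersdorff and Chew showed that the global closure conditions of Olivetti's tableau can be replaced efficiently by the local rules of MLK. Under ETH, the same cannot be done for McCarthy's schema. By Theorem 13, neither a stronger classical base, nor further preferential rules, nor axioms deleting $o(n)$ atoms will repair this. Under ETH, a calculus that handles the schema efficiently must therefore have an axiom that deletes many atoms at once, or an inference that is not preferential.

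The boundary is quite sharp. Suppose that $\Gamma$ is a single formula and that $\psi$ maps the atoms of a set $L$ to $\bot$ and fixes the others. Put $\nu=\bigwedge_{p\in L}\neg p$. The minimality axioms give $\Gamma[\psi]\vdash_M\nu$, hence $\Gamma[\psi]\vdash_M\Gamma$ by (M-cut). The rules $(\bullet\vdash_M)$ and $(\vdash_M\rightarrow)$ then give $\Gamma\vdash_M\Gamma[\psi]\rightarrow\nu$, which is equivalent to the instance. So MLK derives such instances in polynomial size. Under ETH it fails as soon as the deletion of an atom may depend on a constant number of others.

Two questions remain. Lemma 3 shows that a superpolynomial lower bound on cost requires $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Does this assumption alone imply that MLK fails to simulate SLK? And can the unconditional separation of Theorem 15 be made exponential?
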